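# The MLE of a structural variance under a normal mixture model of growing order

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the components of a finite normal mixture share one variance, the maximum likelihood estimator (MLE) is consistent for every fixed order $m$ that is at least the true order. We determine its behaviour when $m$ depends on the sample size $n$. Uniformly over all such $m<n$, the ratio of the estimated to the true variance is $1-\operatorname{sech}\{(\log n)/(2m)\}+o_p(1)$. The MLE is consistent if and only if $m=o(\log n)$. For orders between $c\log n$ and $n^{1-c}$, we find the estimated variance up to a vanishing relative error. We also show that in this range the likelihood ratio statistic is asymptotic to $2m$, the number of free parameters. Consequently, when the order is chosen by a linear penalty, one half of Akaike's penalty separates consistent from inconsistent estimation.

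## 1. Introduction

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $\phi=\phi_1$. A normal mixture of order $m$ with a structural variance has density
$$
(\phi_\sigma*G)(x)=\sum_{j=1}^m\alpha_j\phi_\sigma(x-u_j),
$$
where the mixing distribution $G$ gives probability $\alpha_j$ to the mean $u_j$. We write $(\sigma_*,G^*)$ for the true value and $(\hat\sigma_m,\hat G_m)$ for an MLE of order $m$.

Making a parameter structural is a standard remedy for an unbounded mixture likelihood. The resulting MLE is consistent for normal mixtures (Chen and Chen, 2003; Chen, 2017), for location-scale mixtures (Liu et al., 2019), and for Gamma mixtures with a common shape (He and Chen, 2020). These theorems allow surplus components but hold $m$ fixed. In applications the order is varied, and the structural estimate moves with it. In the income example of He and Chen (2020), the estimated shape rises at every step, from $1.69$ at $m=1$ to $2.44$ at $m=7$. It continues to rise after the likelihood has levelled off. How much overfitting does the structural estimate tolerate, and where does it go afterwards?

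For the normal model, several related results are known. Wu and Yang (2020) obtained the minimax rate $n^{-1/(2m)}$ for the common variance at a given order, and Nguyen et al. (2026) refined it under separation. Sieve theory allows $m$ to grow but concerns the density (Genovese and Wasserman, 2000; Ghosal and van der Vaart, 2001). For known $\sigma$, Polyanskiy and Wu (2020) showed that the nonparametric MLE has $O(\log n)$ atoms; see also Han et al. (2026). From their bound one can deduce $\hat\sigma_m^2=O_p(m^{-1}\log n)$, which gives inconsistency for large $m/\log n$ but does not identify the limit. The likelihood ratio statistic is irregular at a fixed order (Hartigan, 1985). Its nonparametric version diverges when the mixing distribution is not finitely supported (Zhang and Volgushev, 2026).

We answer the question for the normal model. If $G^*$ has $m^*$ atoms, then
$$
\max_{m^*\le m<n}\left|\frac{\hat\sigma_m^2}{\sigma_*^2}-1+\operatorname{sech}\frac{\log n}{2m}\right|\to0
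$$
in probability. When $m/\log n$ converges, the variance lost by the components reappears in $\hat G_m$, which converges to a normal convolution of $G^*$. For $c\log n\le m\le n^{1-c}$ we prove a sharper formula. It gives $\hat\sigma_m\sim\sigma_*\log(n/m)/(\sqrt8\,m)$ when $m/\log n\to\infty$. In the same range, Wilks' count of degrees of freedom is correct to first order.

In Section 2, we find how many narrow components are needed to imitate the true density. The use of quadrature for this purpose follows Wu and Verdú (2010). The use of rank for the converse follows Lindsay (1989) and Ma et al. (2024). The latter paper finds the order of magnitude of this number, whereas we need its constant. Section 3 bounds $\hat\sigma_m$ from below. Section 4 evaluates the profile likelihood and proves the main theorems. Section 5 treats the selection of the order, and Section 6 contains a discussion.

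## 2. Properties of the finite normal mixture model

### 2.1 Preparation

Let $X_1,\dots,X_n$ be IID with density $f^*=\phi_{\sigma_*}*G^*$, where $G^*$ has compact support. By equivariance, the proofs may assume that $\sigma_*=1$ and that $G^*$ has mean zero and support in $[-a,a]$. Put
$$
R(f)=\sum_{i=1}^n\log\frac{f(X_i)}{f^*(X_i)},\qquad \hat f_m=\phi_{\hat\sigma_m}*\hat G_m,\qquad R_m=R(\hat f_m).
$$

We index variances below one by $t>0$:
$$
\sigma^2=\sigma_t^2=1-\operatorname{sech}t,\qquad \tau^2=\operatorname{sech}t,\qquad s=\sqrt2\tanh(t/2).
$$
Only bounded ranges of $t$ occur, so $\sigma\asymp s\asymp t$ and $\tau\asymp1$. Constants $C$ may depend on $a$ and on the range.

Let $\mathcal F_t$ be the set of all densities $\phi_\sigma*G$, with $G$ unrestricted. It contains every normal location mixture with a larger component variance. In particular $f^*=\phi_\sigma*\mu$, where $\mu=\phi_\tau*G^*$. Jensen's inequality and the bound on the support give
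$$
C^{-1}\le\frac{f^*(x)}{\phi(x)}\le e^{a|x|},\qquad C^{-1}\le\frac{\mu(u)}{\phi_\tau(u)}\le e^{C|u|},\qquad |(\log f^*)'(x)+x|\le a. \tag{1}
$$
For a finite positive measure $G$, the function $f=\phi_\sigma*G$ is entire, and
$$
|f(x+iy)|\le e^{y^2/(2\sigma^2)}f(x),\qquad 2f(x)\le e^{y^2/(2\sigma^2)}\{f(x+y)+f(x-y)\}. \tag{2}
$$

We use three classical facts; see Szegő (1975) for the last two.

*Taylor approximation.* Suppose an analytic function is bounded by $M$ on a disc. Its Taylor polynomial of degree $d$ has error at most $2M\theta^{d+1}$ on the concentric disc whose radius is $\theta\le1/2$ times as large.

*Gauss quadrature.* For every finite positive measure on a compact interval, some positive measure with at most $N$ atoms in that interval has the same moments of degrees $0,\dots,2N-1$.

*Mehler's formula.* The orthonormal Hermite function $h_j(x)$ is $e^{-x^2/2}$ times a polynomial of degree $j$, and $|h_j|\le1$. For $y>0$,
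$$
\sum_{j\ge0}e^{-jy}h_j(x)h_j(u)=\frac{\exp\{-\frac12(x^2+u^2)\coth y+xu/\sinh y\}}{\sqrt{\pi(1-e^{-2y})}}. \tag{3}
$$
In particular,
$$
\sum_{j\ge0}e^{-jy}h_j(x)^2=\frac{\exp\{-x^2\tanh(y/2)\}}{\sqrt{\pi(1-e^{-2y})}}. \tag{4}
$$

Call a sequence $t=t_n$ *admissible* if $n^{c-1}\le t\le1/c$ for some $c\in(0,1)$. For such a sequence put
$$
L=\log(nt),\qquad J=J(t)=\frac{L}{2t},\qquad \delta=e^{-Jt}=(nt)^{-1/2},\qquad b=10\sigma\sqrt{\log n}.
$$
Then $L\asymp\log n$ and $\phi_\sigma(b)=O(n^{-49})$. We write $x\preceq y$ for $x\le e^{o(L)}y$. By passing to subsequences, it suffices to treat two cases:

- **Case I:** $t$ is bounded away from zero. Constants may then depend on its lower bound.
- **Case II:** $t\to0$. Then $t\sim\sqrt2\sigma$ and $b=o(\sqrt L)$.

### 2.2 Two Hermite expansions

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mathbb R)$. Since $s^{-2}=\sigma^{-2}-1/2$,
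$$
k_u(x):=\frac{\phi_\sigma(x-u)}{\sqrt{\phi(x)}}=\kappa(u)\,\phi_s(x-\tilde u),\qquad \tilde u=\frac{s^2u}{\sigma^2},\qquad \kappa(u)=\int k_u .
$$
Put $\alpha^2=\frac12\coth(t/2)$ and $\beta^2=\cosh^2t/\sinh t$. Define orthonormal bases by $A_j(x)=\sqrt\alpha\,h_j(\alpha x)$ and $B_j(u)=\sqrt\beta\,h_j(\beta u)$. Define $\tilde A_j$ and $\tilde B_j$ in the same way with $\alpha/\sqrt2$ and $\beta/\sqrt2$.

**Lemma 2.1.** *(a) For some $c_1\asymp1$ and $c_2\asymp\sqrt t$,*
$$
k_u(x)\phi_\tau(u)=c_1\sum_je^{-jt/2}A_j(x)B_j(u), \tag{5}
$$
$$
\sqrt{k_u(x)\phi_\tau(u)}=c_2\sum_je^{-jt/2}\tilde A_j(x)\tilde B_j(u). \tag{6}
$$
*(b) For orthonormal $p_1,\dots,p_r$, let*
$$
w(z)=\int\sum_{i=1}^rp_i(z+y/2)\,p_i(z-y/2)\,e^{-y^2/(8s^2)}\,dy .
$$
*Then $\langle k_u,w\rangle=\sum_i\langle\sqrt{k_u},p_i\rangle^2$ and $\|w\|_2^2\le Crt$.*

*Proof.* The exponent on the left of (5) is
$$
-\frac{x^2}{2s^2}+\frac{xu}{\sigma^2}-\frac{u^2}{2\sigma^2\tau^2}.
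$$
We have $\alpha^2\coth(t/2)=s^{-2}$, $\beta^2\coth(t/2)=(\sigma\tau)^{-2}$ and $\alpha\beta/\sinh(t/2)=\sigma^{-2}$. So (3) with $y=t/2$ gives (5), and halving the exponent gives (6). Evaluation at $x=u=0$ gives the orders of $c_1$ and $c_2$.

The identity in (b) follows from
$$
\sqrt{k_u(z+y/2)\,k_u(z-y/2)}=k_u(z)\,e^{-y^2/(8s^2)}.
$$
The kernel $\sum_ip_i(x)p_i(x')$ has squared norm $r$ in $L^2(\mathbb R^2)$. The Cauchy–Schwarz inequality in $y$ therefore gives $\|w\|_2^2\le2\sqrt\pi\,sr$. ∎

### 2.3 Inequalities

Write $H(f,f^*)=\|\sqrt f-\sqrt{f^*}\|_2$.

**Lemma 2.2.** *If $f=\phi_\sigma*G$ with $\sigma=\sigma_t$, and $G$ has at most $m$ atoms, then*
$$
H(f,f^*)\ge C^{-1}\exp(-mt-a\sqrt{mt}\,).
$$
*The constant is uniform over $m$ and over $t$ in any bounded subset of $(0,\infty)$.*

*Proof.* Let $r=\lceil1/t\rceil$. In the span of $\tilde A_0,\dots,\tilde A_{m+r-1}$, choose orthonormal $p_1,\dots,p_r$ that are orthogonal to $\sqrt{k_u}$ for every atom $u$. Take $w$ from Lemma 2.1(b) and put $\psi=w/\sqrt\phi$. Then $\int\psi f=0$. By (1) and (6),
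$$
\int\psi f^*=\sum_i\int\langle\sqrt{k_u},p_i\rangle^2\mu(u)\,du\ge C^{-1}c_2^2\,r\,e^{-(m+r)t}\ge C^{-1}e^{-mt}.
$$

Squaring (6) and integrating over $u$ gives $c_2^2\sum_je^{-jt}\tilde A_j^2=\sqrt\phi$. Hence $\sum_ip_i^2\le Ct^{-1}e^{mt}\sqrt\phi$. The Cauchy–Schwarz inequality and the log-concavity of $\phi$ now give $|\psi|\le Ce^{mt}$. Splitting the integral at $|x|=a+2\sqrt{mt}$, and using $\|w\|_2\le C$ and (1), we also get $\int\psi^2f^*\le Ce^{2a\sqrt{mt}}$.

Finally, $|f-f^*|\le2\sqrt{f^*}\,|\sqrt f-\sqrt{f^*}|+(\sqrt f-\sqrt{f^*})^2$. Thus
$$
e^{-mt}\le Ce^{a\sqrt{mt}}H+Ce^{mt}H^2,
$$
which proves the lemma. ∎

The next lemma uses positivity of the mixing measure to control high-order coefficients. Put
$$
\pi_j(u)=\langle\sqrt{k_u},\tilde A_j\rangle^2=c_2^2e^{-jt}\tilde B_j(u)^2/\phi_\tau(u),
$$
so that $\sum_j\pi_j=\kappa$. Consider the condition
$$
\int\sum_{i\ge j}\pi_i\,dG\preceq e^{-jt}\quad\text{uniformly in }0\le j\le J. \tag{7}
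$$

**Lemma 2.3.** *In Case I, the following hold.*

*(a) The measure $\mu$ satisfies (7).*

*(b) Fix a small $\epsilon>0$ and let $N=\lceil(1+\epsilon)J\rceil$. There are a symmetric interval $U$ of length $O(\sqrt L)$ and a nonnegative combination $W$ of $\pi_0,\dots,\pi_{N-1}$ such that*
$$
\sum_{j\ge2N}|\langle k_u,A_j\rangle|\preceq e^{-\epsilon^2L/2}\,W(u),\qquad u\in U. \tag{8}
$$
*Moreover, positive measures $G$ on $|u|\le C\sqrt L$ that satisfy (7) also satisfy*
$$
\int W\,dG\preceq\delta,\qquad \int_{U^c}\kappa\,dG\preceq\delta e^{\epsilon tL/2}. \tag{9}
$$

*Proof.* Apply (4) with $y=(j+1)^{-1/2}$, and use (1). This gives $\int\pi_j\mu\le\exp(-jt+C\sqrt{j+1})$. Summation proves (a).

For (b), let $0<y\le t$ and $\theta=t-y$. By (4),
$$
\sum_ie^{-iy}B_i(u)^2\le C\Big\{\sum_ie^{-iy}\tilde B_i(u)^2\Big\}^2 .
$$
Together with (5), this yields
$$
|\langle k_u,A_j\rangle|\le Ce^{-j\theta/2}\sum_ie^{i\theta}\pi_i(u). \tag{10}
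$$
Let $P_y$ be the distribution on the nonnegative integers with masses proportional to $e^{i\theta}\pi_i(u)$. Differentiating the logarithm of (4) shows that its mean is
$$
\nu(y)=\frac{\beta^2u^2}{4}\operatorname{sech}^2(y/2)+\frac1{e^{2y}-1}.
$$
Its variance $-\nu'(y)$ is $O(L)$ when $y\ge L^{-1/2}$ and $|u|=O(\sqrt L)$. In that range, at least half of its mass lies within $C_1\sqrt L$ of the mean, for some constant $C_1$. Define
$$
U=\{u:\nu((1-\epsilon)t)\le J\},\qquad W=\sum_{i\le J+C_1\sqrt L}e^{(i-J)t}\pi_i .
$$

For $u\in U$, take the smallest $y\in[L^{-1/2},(1-\epsilon)t]$ with $\nu(y)\le J$. Either $\nu(y)=J$ or $y=L^{-1/2}$. In both cases, $|i-\nu(y)|\le C_1\sqrt L$ implies $i\le J+C_1\sqrt L$ and $y(J-i)\le C\sqrt L$. Therefore
$$
\sum_ie^{(i-J)\theta}\pi_i(u)\le2e^{C\sqrt L}\,W(u).
$$
Sum (10) over $j\ge2N$. Since $\theta\ge\epsilon t$ and $\theta(N-J)\ge\epsilon^2L/2$, we obtain (8).

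The first bound in (9) is immediate from (7). For $u\notin U$ we have $\nu(t)\ge e^{-\epsilon t}(J-C)$. Using $P_t$, we get $\kappa(u)\le2\sum_{i\ge j}\pi_i(u)$ for $j=\lfloor(1-\epsilon t)J-C\sqrt L\rfloor$. Now (7) gives the second bound. ∎

Lemma 2.2 shows that about $J$ atoms are necessary for accuracy $\delta$. They are also sufficient, even after $\mu$ is perturbed. Let $I'=\{x:f^*(x)\ge\delta^2/L\}$. By (1), for large $n$ this is an interval with endpoints $\pm\sqrt{2L}+O(1)$. Outside it, $f^*$ integrates to $o(\delta^2)$ and $\sqrt\phi$ integrates to $o(\delta)$.

**Lemma 2.4.** *Assume Case I or Case II, and fix $\epsilon>0$. There is $\eta>0$ such that the following holds for large $n$. For every distribution $G$ with density at most $2\mu$, some positive measure $Q$ with at most $(1+\epsilon)J$ atoms satisfies*
$$
|\phi_\sigma*Q-\phi_\sigma*G|\le n^{-\eta}\delta\sqrt\phi\ \text{ on }I',\qquad \int_{\mathbb R\setminus I'}\phi_\sigma*Q\le\delta^2 .
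$$

*Proof.* It suffices to use $(1+C\sqrt\epsilon)J$ atoms, with $C$ independent of the small number $\epsilon$. In each case we first discard a part of $G$ that contributes $O(n^{-40})$ on $I'$. We then approximate the remaining mixture on the whole line within $n^{-\eta}\delta\sqrt\phi$, apart from a term whose supremum and integral are $O(n^{-40})$. Both assertions follow, after decreasing $\eta$.

*Case I.* Discard $|u|>C\sqrt L$. What remains satisfies (7). On $U$, apply $N$-point Gauss quadrature to $e^{-\beta^2u^2/2}\phi_\tau(u)^{-1}G(du)$, and divide by the same weight afterwards. The resulting measure $Q_0$ gives the same integrals as $G|_U$ to $W$ and to $\langle k_u,A_j\rangle$ for $j<2N$. Since $|A_j|\le C$, (8) and (9) give
$$
\sup_x\Big|\int k_u(x)\,d(Q_0-G|_U)(u)\Big|\preceq\delta e^{-\epsilon^2L/2}.
$$

Divide the rest of the support into $O(\epsilon^{-1/2})$ intervals of length at most $\sqrt{\epsilon L}$. As a function of complex $u$, $\phi_s(x-\tilde u)$ is bounded by $Ce^{C\epsilon L}$ on discs of radius $\sqrt{\epsilon L}$ with real centres. On each interval, apply Gauss quadrature to $\kappa\,dG$ with $\lceil C'\epsilon L\rceil$ nodes. For large $C'$, Taylor approximation and (9) show that the total error in $\int k_u\,dG$ is $\preceq\delta e^{-\epsilon L}$. We have used $N+O(\sqrt\epsilon L)$ atoms.

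*Case II.* Cover the $b$-neighbourhood of $I'$ by consecutive blocks of length $\rho=b/\epsilon$, and discard the mass outside them. For a block with centre $z$, put
$$
\omega(z)^2=(L-z^2/2)_++\epsilon L,\qquad \rho'=\rho+2b,\qquad d=\lceil\omega(z)\rho'/(2\pi\sigma)\rceil .
$$
Set $y=\tan\{\pi(u-z)/\rho'\}$. Trigonometric polynomials in $u$ of period $\rho'$ and degree at most $d$ become $(1+y^2)^{-d}$ times algebraic polynomials of degree at most $2d$. Gauss quadrature therefore integrates them exactly with $d+1$ atoms in the block.

If $u$ lies in the block and $x$ lies within $b$ of it, then $\phi_\sigma(x-u)$ differs from its $\rho'$-periodization by $O(n^{-40})$. By Poisson summation, truncating the Fourier series of the periodization at degree $d$ costs at most $\sigma^{-1}e^{-\omega(z)^2/2}$. The block has mass $\preceq\sigma\phi(z)$. Its error at $x$ is thus
$$
\preceq\phi(z)e^{-\omega(z)^2/2}\preceq e^{-\epsilon L/2}\,\delta\sqrt{\phi(x)}.
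$$
Only boundedly many blocks lie within $b$ of $x$, and the others contribute $O(n^{-40})$.

Since $\int(L-z^2/2)_+^{1/2}dz=\pi L/\sqrt2$, the total number of atoms is at most
$$
(1+C\sqrt\epsilon)\frac{L}{2\sqrt2\,\sigma}=(1+C\sqrt\epsilon+o(1))J .
$$
This completes the proof. ∎

## 3. Range of the MLE of the structural variance

Moving a mean from outside the range of the data to the nearest observation increases the likelihood. We may thus take all means of an MLE in that range, and then $\hat\sigma_m$ is at most its length. If $m<n$ and the observations are distinct, the likelihood tends to zero as $\sigma\to0$, uniformly in $G$. So an MLE exists. All our statements apply to any choice of it.

The next proof first excludes very small variances, as Chen and Chen (2003) and He and Chen (2020) do at a fixed order. It then uses a standard covering argument (Wong and Shen, 1995).

**Lemma 3.1.** *With probability tending to one, every $m<n$ with $R_m\ge-\log n$ satisfies $H^2(\hat f_m,f^*)\le Cm(\log n)/n$.*

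*Proof.* With probability tending to one, the observations lie in $[-n,n]$, their gaps exceed $n^{-3}$, and $\sum_i\log f^*(X_i)\ge-Cn$. As $m<n$, some observation is then at least $n^{-3}/2$ away from every mean. For $\sigma<n^{-5}$, the log-likelihood is at most
$$
n\log(1/\sigma)-n^{-6}/(8\sigma^2)\le-n^3 .
$$
So only $\sigma\in[n^{-5},2n]$ need be considered.

Round $\sigma$ and the means to multiples of $n^{-20}$. Round the weights up to such multiples and renormalize. This lowers $R$ by at most one and moves the density by at most $1/n$ in $H$. There are at most $n^{Cm}$ rounded densities $f$. Markov's inequality applied to $e^{R(f)/2}$ gives
$$
P\{R(f)\ge-2\log n\}\le n\exp\{-nH^2(f,f^*)/2\}.
$$
A union bound over $f$ and $m$ finishes the proof. ∎

**Lemma 3.2.** *Fix $c,\epsilon\in(0,1)$. With probability tending to one, for all $t\in[n^{c-1},1/c]$ and all $m\le(1-\epsilon)J(t)$,*
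$$
R_m\ge-\log n\quad\text{implies}\quad\hat\sigma_m>\sigma_t .
$$

*Proof.* Suppose $\hat\sigma_m=\sigma_{t'}$ with $t'\le t$. Lemma 2.2 gives $H^2(\hat f_m,f^*)\ge\exp\{-(1-\epsilon)L-C\sqrt L\}$. Lemma 3.1 gives $H^2(\hat f_m,f^*)\le CL^2e^{-L}$. These bounds are incompatible for large $n$. ∎

## 4. Limit of the MLE for a growing order

We can now state the main results.

**Theorem 4.1.** *Let $G^*$ have compact support, and let $c\log n\le m=m_n\le n^{1-c}$ for some $c\in(0,1)$. Then*
$$
\frac{\hat\sigma_m^2}{\sigma_*^2}=1-\operatorname{sech}\left[\{1+o_p(1)\}\frac{\log(n/m)}{2m}\right],\qquad 2R_m=\{1+o_p(1)\}\,2m .
$$

**Theorem 4.2.** *Let $G^*$ have $m^*<\infty$ atoms. Then*
$$
\max_{m^*\le m<n}\left|\frac{\hat\sigma_m^2}{\sigma_*^2}-1+\operatorname{sech}\frac{\log n}{2m}\right|=o_p(1).
$$
*If $m\ge m^*$ and $m/\log n\to\zeta\in[0,\infty)$, then $\hat G_m$ converges weakly, in probability, to*
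$$
G^**N\big(0,\ \sigma_*^2\operatorname{sech}\{1/(2\zeta)\}\big),
$$
*which is read as $G^*$ when $\zeta=0$. In particular, for $m^*\le m_n<n$, the MLE is consistent if and only if $m_n=o(\log n)$.*

Both theorems follow from Lemma 3.2 and two bounds on the profile likelihood. In these bounds $t$ is admissible and $\epsilon\in(0,1)$ is fixed.

**Proposition 4.1.** *There is a constant $C_\epsilon$, depending only on $\epsilon$, such that for large $n$*
$$
P\Big\{\sup_{f\in\mathcal F_t}R(f)>(1+\epsilon)J\Big\}\le C_\epsilon/J+L^{-2}.
$$

**Proposition 4.2.** *With probability tending to one, some $f\in\mathcal F_t$ with at most $(1+\epsilon)J$ components has $R(f)\ge(1-\epsilon)J$.*

Thus shrinking the variance raises the likelihood until the components run out, which happens when $J(t)\approx m$.

### 4.1 Quadratic approximation of the likelihood

Let $\langle\cdot,\cdot\rangle_*$ and $\|\cdot\|_*$ refer to $L^2(f^*)$. For a function $v$ and a set $E$, put
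$$
Z(v)=\sum_iv(X_i)-n\int vf^*,\qquad R_E(f)=\sum_{X_i\in E}\log\frac{f(X_i)}{f^*(X_i)}-n\int_E(f-f^*).
$$
For a density $f$ we have $R(f)=R_E(f)+R_{E^c}(f)$. The first lemma is a familiar calculation for score statistics of growing dimension; compare Portnoy (1988).

**Lemma 4.1.** *Let $\mathcal W$ be a nonrandom space of dimension $D$ whose members satisfy $\sup|w|\le\sqrt n\,L^{-2}\|w\|_*$. Define $\hat w\in\mathcal W$ by $n\langle\hat w,w\rangle_*=Z(w)$ for all $w\in\mathcal W$, and put $S=n\|\hat w\|_*^2$.*

*(a) We have $ES\le D$ and $\operatorname{Var}S\le3D$. If all members of $\mathcal W$ have mean zero, then $ES=D$.*

*(b) For nonrandom $y\in L^2(f^*)$, $P\{\sqrt n\,|\langle\hat w,y\rangle_*|>L\|y\|_*\}\le2e^{-L^2/3}$.*

*Proof.* Let $Y_i$ be the centred vector of values of an orthonormal basis at $X_i$. Its covariance $\Sigma$ is at most the identity, and $|Y_i|^2\le n$. Since $S=|\sum_iY_i|^2/n$, we have $ES=\operatorname{tr}\Sigma$ and
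$$
\operatorname{Var}S\le n^{-1}E|Y_1|^4+2\operatorname{tr}\Sigma^2\le3D .
$$
For (b), apply Bernstein's inequality to $Z(w)$, where $w$ is the projection of $y$ on $\mathcal W$. ∎

Put $\lambda=L^{1/8}$. Partition the line into cells $\Delta$ of length $t/L$. Let $I$ be the union of the cells on which $f^*\ge e^\lambda\delta^2$ throughout. By (1), $I$ is an interval with endpoints $\pm\sqrt{2L}+O(1)$. It consists of $O(J\sqrt L)$ cells, and $f^*$ varies by a factor $1+o(1)$ on each. Outside $I$ we have $f^*\le Ce^\lambda\delta^2$, and the expected number of observations there is $O(e^\lambda/t)$.

Let $\mathcal V$ be the space of functions $v$ that vanish outside $I$ and for which $vf^*$ is a polynomial of degree at most $L$ on each cell. Suppose $f=\phi_\sigma*G$, where $G$ is positive with mass at most two. By (2) and Taylor approximation on discs of radius $\sigma$, there is $v_f\in\mathcal V$ with
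$$
0\le v_f-(f/f^*-1)\le n^{-9}\quad\text{on }I. \tag{11}
$$

For $v\in\mathcal V$, write $r_\Delta(v)=\sqrt n\,\|v1_\Delta\|_*$. The Legendre expansion of a polynomial $p$ of degree $d$ gives $\sup_\Delta p^2\le(d+1)^2|\Delta|^{-1}\int_\Delta p^2$. Hence, on $\Delta$,
$$
v^2\le CL^3\,\frac{\delta^2}{f^*}\,r_\Delta(v)^2\le CL^3e^{-\lambda}\,r_\Delta(v)^2. \tag{12}
$$
So Lemma 4.1 applies to every nonrandom subspace of $\mathcal V$.

**Lemma 4.2.** *With probability $1-O(1/n)$, the following hold uniformly over $v\in\mathcal V$ and cells $\Delta\subset I$, with $r=r_\Delta(v)$:*
$$
|Z(v1_\Delta)|\le L^2r,\qquad |Z(v)|\le L^3\sqrt{nJ}\,\|v\|_*,\qquad \sum_{X_i\in\Delta}v(X_i)^2=\{1+o(1)\}r^2 . \tag{13}
$$
*If moreover $v>-1$, then*
$$
\sum_{X_i\in\Delta}\{\log(1+v)-v\}(X_i)\le-\{\tfrac12-o(1)\}\min(r^2,L^4r). \tag{14}
$$

*Proof.* Choose an orthonormal basis $(v_j)$ on each cell. Lemma 4.1(b) with $\mathcal W=\mathcal V$, applied to all these functions, gives the first bound in (13). The second follows by the Cauchy–Schwarz inequality over cells.

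By (12), both the supremum and the variance of $v_jv_k$ are at most $CnL^3e^{-\lambda}$. By Bernstein's inequality, its sample mean is within $L^{-3}$ of its expectation, except with probability $2\exp(-e^\lambda L^{-9}/C)$. A union bound gives the third assertion.

If $r\le L^4$, then $\sup_\Delta|v|=o(1)$ by (12), and Taylor expansion gives (14). The left side of (14) is concave in $v$ and vanishes at zero. This extends the bound to $r>L^4$. ∎

**Lemma 4.3.** *For every $\epsilon>0$, $P\{\sup_{f\in\mathcal F_t}R_{I^c}(f)>\epsilon J\}=O(L^{-3})$.*

*Proof.* With probability $1-O(1/n)$, all observations satisfy $|x|\le a+2\sqrt{\log n}$. The region beyond then contributes at most $o(1)$. Cover the rest of $I^c$ by $O(J/\sqrt L)$ disjoint intervals $E\subset I^c$ of length $\sigma$.

Each interval has expected count $O(e^\lambda)$. So, with probability $1-O(1/n)$, none contains more than $e^{2\lambda}$ observations. At each observation, $\log(f/f^*)\le CL$. Consequently,
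$$
R_E(f)\ge0\quad\text{implies}\quad n\int_Ef\le e^{3\lambda}.
$$

Remove a segment of length $\sigma e^{-2\lambda}$ from each end of each $E$, leaving $E^\circ$. Uniformly in $f$, the removed segments contribute at most a nonnegative variable of expectation $O(J\sqrt L\,e^{-\lambda})$. It exceeds $\epsilon J/4$ with probability $O(L^{-3})$.

Divide $E^\circ$ into $O(\lambda)$ intervals. Choose each with half-length at most $\rho/4$, where $\rho$ is the distance from its centre to the complement of $E$. If $R_E(f)\ge0$, the two inequalities in (2) give $|f|\le Ce^{5\lambda}/(n\sigma)$ on the concentric complex disc of radius $\rho/2$. Take Taylor polynomials of degree $O(\lambda)$ and round their coefficients. This produces a nonrandom family of $\exp(C\lambda^3)$ functions, one of which satisfies
$$
f\le\bar f\le f+2/(n\sigma)\quad\text{on }E^\circ .
$$
Then $R_{E^\circ}(f)\le R_{E^\circ}(\bar f)+2$. If instead $R_E(f)<0$, take $\bar f=f^*$ on $E^\circ$.

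Let $F$ be the union of the sets $E^\circ$. The number of possible functions $\bar f$ on $F$ is $\exp(C\lambda^3J/\sqrt L)=e^{o(J)}$. For each of them, with $z=\int_F(\bar f-f^*)$, the expectation of $\exp R_F(\bar f)$ is $(1+z)^ne^{-nz}\le1$. Markov's inequality and a union bound give $\max R_F(\bar f)\le\epsilon J/2$, except with probability $e^{-\epsilon J/3}$. ∎

### 4.2 Proof of Proposition 4.1

By Lindsay (1983), $R$ has a maximizer $f=\phi_\sigma*\hat G$ in $\mathcal F_t$. The measure $\hat G$ is supported in the range of the data, and
$$
\frac1n\sum_i\frac{\phi_\sigma(X_i-u)}{f(X_i)}\le1\ \text{ for all }u,\ \text{ with equality on the support of }\hat G. \tag{15}
$$
Put $g=f/\sqrt\phi=\int k_u\,d\hat G$ and $g^*=f^*/\sqrt\phi$.

**Claim.** *For each small $\epsilon>0$, there are $\eta>0$ and a nonrandom space $\mathcal S\subset L^2(I)$ of dimension at most $(2+C\sqrt\epsilon)J$ with the following property. With probability $1-O(L^{-3})$, the function $g$ is within $n^{-\eta}\delta$ of $\mathcal S$. The constant $C$ does not depend on $\epsilon$.*

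*The claim implies the proposition.* Multiply $\mathcal S$ by $\sqrt\phi/f^*$, adjoin $1_I$, and project on $\mathcal V$. Call the resulting space $\mathcal W$, and let $\Pi$ be the projection on it. Taking the parameter in the claim small enough, we may assume that $D=\dim\mathcal W\le(2+\epsilon)J$. By (1) and (11), $v=v_f$ satisfies $\|v-\Pi v\|_*\le Cn^{-\eta}\delta$.

Apply Lemma 4.1(b) to the basis functions of all cells. With probability $1-O(1/n)$, we get $q_\Delta:=r_\Delta(\hat w)\le L^2$ for every $\Delta$. The right side of (14) is then at most
$$
\{\tfrac12+o(1)\}q_\Delta^2-q_\Delta r\le\{\tfrac12+o(1)\}q_\Delta^2-n\langle\hat w,v1_\Delta\rangle_* .
$$
Sum over cells, and note that $n\langle\hat w,v\rangle_*=Z(\Pi v)$. With (11) and (13), this gives
$$
R_I(f)\le Z(v-\Pi v)+\{\tfrac12+o(1)\}S+o(1)\le\{\tfrac12+o(1)\}S+o(J).
$$
By Chebyshev's inequality, $S\le D+\epsilon J/2$ except with probability $36/(\epsilon^2J)$. Lemma 4.3, applied with $\epsilon/8$, now gives the proposition.

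*Proof of the claim in Case I.* Since $R(f)\ge0$, Lemma 4.3 allows us to assume that $R_I(f)\ge-J$. By (11), (13) and (14), each of the $O(L^{3/2})$ cells contributes at most $L^4$ to $R_I(f)$. A cell with $r_\Delta(v_f)>L^4$ would contribute at most $-L^8/4$, so there is no such cell. Now (12) and (1) give $|g-g^*|\preceq\delta$ on $I$. In particular, $g\preceq\delta$ at both endpoints of $I$.

Let $G^\circ$ be the restriction of $\hat G$ to $\{u:\tilde u\in I\}$, and put $g^\circ=\int k_u\,dG^\circ$. If $\tilde u\notin I$, then $k_u$ is monotone on $I$. Hence $0\le g-g^\circ\preceq\delta$ on $I$. At distance $y$ beyond an endpoint of $I$, we have $g^\circ\preceq\delta e^{-y^2/(2s^2)}$. Together with (1), this gives
$$
\|g^\circ-g^*\|_{L^1(\mathbb R)}+\|g^\circ-g^*\|_{L^2(\mathbb R)}\preceq\delta .
$$
For $j\le J$, apply Lemma 2.1(b) to $\tilde A_0,\dots,\tilde A_{j-1}$. It gives $\sum_{i\ge j}\pi_i(u)=\int k_u(1-w)$ with $\|w\|_2\le C\sqrt L$. The integrals of this sum under $G^\circ$ and under $\mu$ therefore differ by $\preceq\delta$. By Lemma 2.3(a), $G^\circ$ satisfies (7).

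Write $g=g_1+g_2$ with $g_1=\int_Uk_u\,dG^\circ$. By (8) and (9), the distance from $g_1$ to the span of $A_0,\dots,A_{2N-1}$ is $\preceq\delta e^{-\epsilon^2L/2}$. By (9) and the bound on $g-g^\circ$, we have $g_2\preceq\delta e^{C\epsilon L}$ on $I$.

Divide $I$ into $O(\epsilon^{-1/2})$ equal intervals of length $\rho\le\sqrt{\epsilon L}$, and consider the concentric discs of radius $\rho$. Inequality (2) holds for $g_2$ with $s$ in place of $\sigma$. It gives $|g_2|\preceq\delta e^{C\epsilon L}$ on all discs except the two at the ends. On those two, $|g_2|\preceq\delta e^{C\sqrt\epsilon L}$, because $(\log k_u)'(x)=O(\sqrt L)$ when $x$ and $u$ are $O(\sqrt L)$.

Use Taylor polynomials of degree $O(\sqrt\epsilon L)$ on the two end intervals and of degree $O(\epsilon L)$ on the others. They approximate $g_2$ within $\delta e^{-\epsilon L}$. These piecewise polynomials add $O(\sqrt\epsilon L)$ dimensions, as required.

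*Proof of the claim in Case II.* Taking $u=X_i$ in (15) gives $f(X_i)\ge\phi_\sigma(0)/n$. Integrate the equality in (15) over an interval $E$ with respect to $\hat G$. Separating the observations within distance $b$ of $E$ from the others gives
$$
\hat G(E)\le n^{-1}\#\{i:\operatorname{dist}(X_i,E)\le b\}+n^{-49}.
$$
Consider a grid of mesh $b$ on $|x|\le2\sqrt L$. With probability $1-O(1/n)$, each of its intervals has a count of at most twice its expectation plus $L^2$. Let $I^+$ be the $b$-neighbourhood of $I$. For $u\in I^+$ we have $1/n\preceq\sigma\phi(u)$, and therefore
$$
\hat G([u-b,u+b])\preceq\sigma\phi(u).
$$

Put $t'=t/(1+\epsilon)$, and mark the corresponding quantities by primes. Then $f=\phi_{\sigma'}*q$, where $q$ is the density of $N(0,\sigma^2-\sigma'^2)*\hat G$. Since $\sigma^2-\sigma'^2\asymp\sigma^2$, we get $q\preceq\phi\preceq\phi_{\tau'}$ on $I^+$. The part of $q$ outside $I^+$ contributes $O(n^{-40})$ to $g$ on $I$.

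Thus, on $I$ and up to this error, $g=\int k_u'\,\phi_{\tau'}(u)\,p(u)\,du$ with $\|p\|_2\preceq1$. Let $K=\lceil2(1+\epsilon)^2J\rceil$. By (5), the distance from this integral to the span of $A_0',\dots,A_{K-1}'$ is
$$
\preceq e^{-Kt'/2}\le\delta e^{-\epsilon L/2}.
$$
This proves the claim and the proposition. ∎

### 4.3 Proof of Proposition 4.2

We first attain the likelihood with a continuous mixing distribution, and then discretize it.

Let $K=\lfloor2(1-\epsilon)J\rfloor$, so that $e^{Kt}\le nt\,e^{-\epsilon L}$. Let $\mathcal W$ consist of the functions
$$
w=\frac{\sqrt\phi}{f^*}\sum_{j<K}\gamma_jA_j\quad\text{with}\quad\int wf^*=0 .
$$
Its dimension is at least $K-1$. By (4), $\sum_je^{-jt}A_j^2\le C\phi/t$. Hence
$$
\Big(\sum_{j<K}\gamma_jA_j\Big)^2\le C|\gamma|^2\,n\,e^{-\epsilon L}\phi .
$$
The left side has integral $|\gamma|^2$, and at least half of it must come from $|x|\le2\sqrt{\log n}$. By (1), $|\gamma|\preceq\|w\|_*$. It follows that $\sup|w|\preceq\sqrt n\,e^{-\epsilon L/2}\|w\|_*$, so Lemma 4.1 applies. In particular, $S=\{1+o_p(1)\}K$.

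By (5), $wf^*=\phi_\sigma*(\phi_\tau p_w)$, where
$$
p_w=c_1^{-1}\sum_{j<K}\gamma_je^{jt/2}B_j .
$$
Formula (4) with $y=1/K$ gives $\sum_{j<K}B_j^2\le C\sqrt L/t$. So for each $u$, the functional $w\mapsto p_w(u)$ has norm $\preceq\sqrt n\,e^{-\epsilon L/2}$.

When $\|w\|_*\le1$, the derivative of $p_w$ is bounded by a fixed power of $n$, and $p_w$ is negligible outside $[-n,n]$. Apply Lemma 4.1(b) on a sufficiently fine grid of polynomial size. With probability tending to one,
$$
\sup|p_{\hat w}|\le e^{-\epsilon L/3}.
$$
Since $\phi_\tau\le C\mu$, the function $\mu+\phi_\tau p_{\hat w}$ is then a probability density bounded by $2\mu$. Its mixture is $f_1=(1+\hat w)f^*$, and $\sup|\hat w|\le Ce^{-\epsilon L/3}$.

By (11) and (13), the sum of $\hat w(X_i)^2$ over $I$ is at most $\{1+o(1)\}S+o(1)$. The sum over $I^c$ is $o_p(J)$. As $Z(\hat w)=S$, Taylor expansion gives
$$
R(f_1)\ge\{\tfrac12-o_p(1)\}S=\{1-\epsilon-o_p(1)\}J. \tag{16}
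$$

Apply Lemma 2.4 to this mixing density to obtain $Q$, and define
$$
f_2=\phi_\sigma*Q+\frac1n\sum_{X_i\notin I'}\phi_\sigma(\cdot-X_i).
$$
The sum has $o_p(J)$ terms. At each $X_i\notin I'$ we have $f_2\ge\phi_\sigma(0)/n\ge f_1$. Put $v=1_{I'}(\phi_\sigma*Q-f_1)/f^*$ and $z=\int f_2$. Lemma 2.4 gives
$$
|v|\le Cn^{-\eta}\delta/\sqrt{f^*}\le Cn^{-\eta}\sqrt L\ \text{ on }I',\qquad n\log z\le n(z-1)\le n\int vf^*+o_p(J).
$$
Therefore
$$
R(f_2/z)-R(f_1)\ge Z(v)-C\sum_i(v^2+|v\hat w|)(X_i)-o_p(J).
$$

Each term on the right is $o_p(J)$:

- The bound on $v$ gives $\sum_iv(X_i)^2=O_p(n^{1-2\eta}\delta^2\sqrt L)=o_p(J)$. The Cauchy–Schwarz inequality then handles $|v\hat w|$.
- The function $v1_I$ is uniformly within $n^{-9}$ of $\mathcal V$, so (13) gives $Z(v1_I)=o_p(J)$.
- The uniform bound on $v$ gives $Z(v1_{I^c})=O_p(n^{-\eta}\sqrt L\,e^\lambda/t)=o_p(J)$.

So $f_2/z$ has at most $\{1+\epsilon+o_p(1)\}J$ components and obeys the lower bound in (16). Since $\epsilon$ is arbitrary, the proposition follows. ∎

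### 4.4 Proofs of the theorems

*Proof of Theorem 4.1.* Put $t_m=\log(n/m)/(2m)$. For fixed $\theta>0$, the sequence $\theta t_m$ is admissible, and
$$
J(\theta t_m)=\{1+o(1)\}\,m/\theta .
$$
Proposition 4.2, with $\theta>1$ arbitrarily close to one, gives $R_m\ge\{1-o_p(1)\}m$.

Fix $\theta>1$. Every mixture with $\sigma\ge\sigma_{\theta t_m}$ belongs to $\mathcal F_{\theta t_m}$. By Proposition 4.1, all such mixtures have $R\le\{1+o_p(1)\}m/\theta$. Hence $\hat\sigma_m<\sigma_{\theta t_m}$ with probability tending to one.

Now fix $\theta<1$. Lemma 3.2 gives $\hat\sigma_m>\sigma_{\theta t_m}$ with probability tending to one. Then $\hat f_m\in\mathcal F_{\theta t_m}$, and Proposition 4.1 gives $R_m\le\{1+o_p(1)\}m/\theta$. Letting $\theta\to1$ from both sides proves the theorem. ∎

*Proof of Theorem 4.2.* Let $V(\zeta)=1-\operatorname{sech}\{1/(2\zeta)\}$. This function decreases continuously from one to zero. Fix $\zeta>0$.

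Since $R_m$ is nondecreasing in $m$, the preceding proof gives $\hat\sigma_m^2\le V(\zeta)+o_p(1)$ simultaneously for $\zeta\log n\le m<n$. For $m\ge m^*$ we have $R_m\ge0$. Lemma 3.2 thus gives $\hat\sigma_m^2\ge V(\zeta)-o_p(1)$ simultaneously for $m^*\le m\le\zeta\log n$.

On the latter range, Lemma 3.1 gives $H(\hat f_m,f^*)=o_p(1)$ uniformly. If $\hat\chi_m$ and $\chi^*$ are the characteristic functions of $\hat G_m$ and $G^*$, it follows that
$$
\sup_\omega\left|\hat\chi_m(\omega)e^{-\hat\sigma_m^2\omega^2/2}-\chi^*(\omega)e^{-\omega^2/2}\right|=o_p(1). \tag{17}
$$
Because $G^*$ has finite support, $\limsup_{\omega\to\infty}|\chi^*(\omega)|=1$. Given $\epsilon>0$, choose $\omega$ with $|\chi^*(\omega)|>e^{-\epsilon\omega^2/2}$. Then (17) forces $\hat\sigma_m^2\le1+\epsilon$ throughout this range, with probability tending to one.

Apply these three bounds at finitely many values of $\zeta$, chosen to divide $(0,\infty)$ into intervals on which $V$ varies by at most $\epsilon$. This proves the uniform statement.

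If $m/\log n\to\zeta<\infty$, then $\hat\sigma_m^2\to V(\zeta)$. By (17), $\hat\chi_m(\omega)\to\chi^*(\omega)e^{-\{1-V(\zeta)\}\omega^2/2}$ in probability, uniformly on compact sets. This identifies the limit of $\hat G_m$. ∎

## 5. Selecting the order

Suppose that $\hat m$ maximizes $R_m-pm$ over $1\le m\le\bar m$, for a constant $p>0$. This is the same as maximizing the penalized log-likelihood. Each component adds two parameters, so Akaike's criterion has $p=2$.

Leroux (1992) proved that this criterion estimates the mixing distribution consistently in models without a structural parameter. Gassiat and van Handel (2013) showed that recovering the order itself almost surely requires a penalty of order $\log\log n$ in compact location mixtures. For the structural variance, the critical penalty is a constant.

**Theorem 5.1.** *Let $G^*$ have finite support. Assume that $\bar m/\log n\to\infty$ and $\bar m\le n^{1-c}$ for some $c>0$.*

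*(a) If $p>1$, then $\hat m=o_p(\log n)$, and $(\hat\sigma_{\hat m},\hat G_{\hat m})$ is consistent.*

*(b) If $p<1$, then $\hat m/\bar m\to1$ and $\hat\sigma_{\hat m}\to0$ in probability.*

*Proof.* We first show that, for every $\zeta>0$,
$$
\max_{\zeta\log n\le m\le\bar m}R_m/m\le1+o_p(1). \tag{18}
$$
Proposition 4.1 holds along every admissible sequence, and hence uniformly over an admissible range of $t$. Take a geometric grid of ratio $1+\epsilon$ in such a range. It has $O(\log n)$ points, and the sum of $C_\epsilon/J+L^{-2}$ over it tends to zero. So the bound of the proposition holds at all grid points at once, with probability tending to one.

For each $m$, choose a grid point $t\in[(1-3\epsilon)t_m,(1-2\epsilon)t_m]$. If $R_m\ge0$, Lemma 3.2 gives $\hat f_m\in\mathcal F_t$. Then $R_m\le(1+\epsilon)J(t)\le(1+C\epsilon)m$. This proves (18).

Let $p>1$. The criterion is at least $-pm^*$ at $m^*$. By (18), it tends to $-\infty$ uniformly over $m\ge\zeta\log n$. Hence $\hat m=o_p(\log n)$ and $R_{\hat m}\ge-pm^*$. Lemma 3.2, with $t$ fixed and arbitrarily large, gives $\hat\sigma_{\hat m}\ge1-o_p(1)$. Lemma 3.1 gives (17) at $\hat m$, and consistency follows as in Theorem 4.2.

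Let $p<1$. By Theorem 4.1, the criterion at $\bar m$ equals $\{1-p+o_p(1)\}\bar m$. By (18) and the monotonicity of $R_m$, it is at most $(1-p)m+o_p(\bar m)$ uniformly in $m$. Hence $\hat m/\bar m\to1$. Theorem 4.2 then gives $\hat\sigma_{\hat m}\to0$. ∎

## 6. Discussion and observations

A structural variance keeps the likelihood bounded for all $m<n$. It keeps the fitted density consistent at least for $m^*\le m=o(n/\log n)$. The parameters, however, are consistent only for $m=o(\log n)$. Beyond that point, the fitted within-group variance is a known fraction of the true one, determined by $m$ and $n$ alone.

Propositions 4.1 and 4.2 also give the exact rate of divergence of the nonparametric likelihood ratio in this setting. For fixed $\sigma<\sigma_*$,
$$
2\sup_GR(\phi_\sigma*G)=\{1+o_p(1)\}\,\frac{\log n}{\operatorname{arccosh}\{\sigma_*^2/(\sigma_*^2-\sigma^2)\}} .
$$

All our limits are first-order limits in probability, and they concern the global maximizer. The error bounds decay slowly, and we have not assessed the formulas at moderate sample sizes. We have not determined the fluctuations of $2R_m$ about $2m$, nor its size when $m$ is proportional to $n$. The proofs use the univariate normal kernel, and we make no claim for other kernels or for a common covariance matrix.
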